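# Escaping Saddle Points with Discontinuous Noise: A Sharp Dimension Threshold under Norm and Covariance Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of stochastic gradients needed to find an $\epsilon$-second-order stationary point of a function with Lipschitz gradient and Hessian. The noise may depend on the query point arbitrarily, even discontinuously. We assume that it is unbiased, that its norm is at most $\sigma$, and that its covariance is dominated by one known matrix of trace at most $\sigma^2$.

We give an algorithm that uses $\tilde O(\epsilon^{-3.5}+\sqrt d\,\epsilon^{-2.5})$ queries when the other parameters are fixed. The dimension therefore costs only logarithmic factors as long as $d\le\sigma^2/\epsilon^2$. The main tool converts bounded gradient noise into Gaussian noise, to high accuracy in total variation.

This threshold is sharp. For small $\epsilon$ and $\sigma^2/\epsilon^2\le d\le\sigma^4/\epsilon^4$, every randomized algorithm needs $\tilde\Omega(\sqrt d\,\epsilon^{-2.5})$ queries, even when the covariance bound is isotropic. The hard instances exploit the curvature of stable manifolds. We also prove a curvature bound, without a spectral gap, for the set of points whose gradient descent path stays short near a saddle.

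# Chapter 1. Introduction

## 1.1 Background

The standard proof that a gradient method escapes saddle points compares two coupled runs [JGN+17]. They start close together, and their difference grows along a direction of negative curvature. For stochastic methods, this argument is nearly dimension-free only when nearby points receive nearby noise. Stochastic rounding and non-smooth sample losses violate that condition. Without it, the bound of [JNG+19] grows from $\tilde O(\epsilon^{-4})$ to $\tilde O(d\epsilon^{-4})$.

In a study of `SVRG`, Wang [Wan18, Chapter 5] proposed following a single run and measuring its distance from the stable manifold of gradient descent. He conjectured that this manifold is $1/\sqrt\epsilon$-smooth. Centered noise would then change the expected distance only through its squared norm. This step of the argument needs no continuity of the noise.

A second-order effect can still matter in high dimension. A random perturbation of radius $R$ moves a point only about $R/\sqrt d$ away from the manifold. Meanwhile, curvature turns the covariance of the noise into a drift, and noise that depends on the current point can aim this drift back at the manifold. We ask whether an algorithm can avoid this drift, and at what cost.

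## 1.2 Our Contributions

We answer the question for bounded noise with a known covariance bound (Definition 2.2).

**Theorem 1.1** (Simplified Version of Theorems 3.2 and 3.3). *Fix the Lipschitz constants of the gradient and Hessian, the initial gap, and $\sigma$. Let $\epsilon$ be small enough.*

1. *In every dimension, $\tilde O(\epsilon^{-3.5}+\sqrt d\,\epsilon^{-2.5})$ queries to a $(\sigma,\Sigma)$-oracle suffice to find an $\epsilon$-second-order stationary point.*
2. *If $\sigma^2/\epsilon^2\le d\le\sigma^4/\epsilon^4$, then $\tilde\Omega(\sqrt d\,\epsilon^{-2.5})$ queries are necessary, even for $\Sigma=\sigma^2I/d$.*

The upper bound rests on Theorem 3.1, which produces a Gaussian vector centered at an unknown mean. Up to a negligible error, the law of its output depends on the sampled distribution only through that mean. This leaves the noise no way to steer the algorithm.

Theorem 5.1 establishes a form of Wang's curvature bound without a spectral gap.

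For $d>\sigma^4/\epsilon^4$ our upper and lower bounds do not match. Our upper bound does not cover noise for which only a norm bound is known.

## 1.3 Related Works

For finite sums with smooth components, [GLWW19] removed the $n^{1/12}$ loss in the leading term of [Wan18] by refining the two-point analysis. With Lipschitz stochastic gradients, averaged `SGD` needs $\tilde O(\epsilon^{-3.5})$ queries [FLZ19], and variance reduction needs $\tilde O(\epsilon^{-3})$ [FLLZ18]. Without continuity, the best published bound we know is that of [JNG+19]. For stochastic gradients of bounded variance, [ACD+20] gives an $\Omega(\epsilon^{-3.5})$ lower bound for zero-respecting algorithms.

| Work | Assumption on the noise, besides its norm | Queries |
|---|---|---|
| [JNG+19] | Lipschitz in $x$ | $\tilde O(\epsilon^{-4})$ |
| [FLZ19] | Lipschitz in $x$ | $\tilde O(\epsilon^{-3.5})$ |
| [JNG+19] | none | $\tilde O(d\epsilon^{-4})$ |
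| **This work** | known covariance bound | $\tilde O(\epsilon^{-3.5}+\sqrt d\,\epsilon^{-2.5})$ |

TABLE 1.1: Rates for methods that draw a fresh sample at each query

Several of our ingredients have earlier sources. Acting on a velocity variable, so that unbiased gradients preserve a target law exactly, is the idea behind the samplers of [PGCP17, BFR19]. Other ways to remove the bias of stochastic-gradient samplers appear in [DNR23, CCDR26]. Our update is linear in the velocity, which gives a simple contraction proof.

We sum gradients over dyadic blocks, as in private counting and private optimization [DNPR10, CSS11, KMS+21]. Restarting upon leaving a ball and averaging come from [FLZ19]. Hiding a sequence of random directions is standard in lower bounds [CDHS20]. Lemma 5.2 is a discrete relative of logarithmic convexity [AN67]. Recent stable set theorems [MB26, QMMZ26] concern almost sure avoidance of saddles.

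# Chapter 2. Preliminaries

## 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and for the operator norm of matrices and tensors. The letters $c,C$ denote positive absolute constants. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of logarithms of the problem parameters.

## 2.2 Definitions

Throughout, $f:\mathbb R^d\to\mathbb R$ has an $l$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, and $f(0)-\inf f\le\Delta$.

**Definition 2.1.** A point $x$ is an *$\epsilon$-second-order stationary point* if $\|\nabla f(x)\|\le\epsilon$ and $\nabla^2f(x)\succeq-\sqrt{\rho\epsilon}\,I$.

**Definition 2.2.** Let $\sigma>0$, and let $\Sigma\succeq0$ satisfy $\operatorname{tr}\Sigma\le\sigma^2$. A *$(\sigma,\Sigma)$-oracle* answers each query $x$ with a fresh random vector $g(x)$ such that
$$\mathbb E g(x)=\nabla f(x),\qquad \|g(x)-\nabla f(x)\|\le\sigma,\qquad \operatorname{Cov}g(x)\preceq\Sigma .$$

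The algorithm knows all parameters, including $\Sigma$, and has no other access to $f$. For example, rounding the coordinates of the gradient independently and without bias to a grid of spacing $\sigma/\sqrt d$ gives a $(\sigma,\sigma^2I/d)$-oracle.

We use the abbreviations
$$\gamma=\sqrt{\rho\epsilon},\qquad \kappa=\sigma/\epsilon,\qquad \mathscr K=\sqrt\rho\,\Delta/\epsilon^{3/2}.$$

## 2.3 Concentration Inequalities

- **(F1)** [Pin94] The average of $N$ independent centered vectors of norm at most $B$ has norm above $t$ with probability at most $2e^{-Nt^2/(2B^2)}$.
- **(F2)** [Tro12] Let $Y_i\succeq0$ be independent $d\times d$ matrices of norm at most $B$. If $t\ge6\|\sum\mathbb EY_i\|$, then $\Pr(\|\sum Y_i\|\ge t)\le d\,2^{-t/B}$.
- **(F3)** A centered Gaussian vector satisfies $\Pr(\|Z\|^2>t\,\mathbb E\|Z\|^2)\le2e^{-t/4}$.
- **(F4)** [DS01] A $d\times s$ matrix with independent $\mathcal N(0,1/d)$ entries has norm above $1+\sqrt{s/d}+t$ with probability at most $e^{-dt^2/2}$.

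# Chapter 3. Main Result

## 3.1 Our Algorithm

A *source* is a random vector of which we can draw independent copies. Let $y_1,\dots,y_L$ be sources with unknown means $m_i$ such that
$$\|y_i-m_i\|\le B,\qquad \operatorname{Cov}y_i\preceq\nu^2I. \tag{3.1}$$
Let $\varphi$ be the standard normal density, and let $\operatorname{clip}$ be the projection onto $[-1,1]$.

**Algorithm 1** `Gauss`$(y_1,\dots,y_L)$

**Require:** bounds $B,\nu$ and accuracy $\delta$.

1. Set $\iota=C\log((2+d+L+B+\nu)/\delta)$ and $N=\lceil4\iota^2(1+B+L\nu^2)\rceil$.
2. For each $i$, let $\hat m_i$ be the average of $N$ copies of $y_i$.
3. Starting from $X=V=0$, run for time $\iota$ the diffusion
$$dX=V\,dt,\qquad dV=-(X+V)\,dt+\sqrt2\,dW,$$
where $W$ is a Brownian motion. Each source has an independent Poisson clock of rate $N$. When clock $i$ rings, draw a fresh $y_i$ and an independent scalar $\beta$ with density $(1+\operatorname{clip}(\beta/\sqrt\iota))\varphi(\beta)$. Then set
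$$w=\sqrt\iota\,(y_i-\hat m_i)/N,\qquad V\leftarrow(I-ww^\top)^{1/2}V+\beta w .$$
Stop early if the number of rings exceeds $2LN\iota$.
4. Return $\sum_i\hat m_i+X+Z$, with an independent $Z\sim\mathcal N(0,I)$.

The diffusion is linear, so it can be simulated exactly between rings. Each ring takes $O(d)$ arithmetic operations.

**Theorem 3.1.** *Under (3.1), Algorithm 1 draws $O(L(1+B+L\nu^2)\iota^3)$ samples. Its output is within total variation distance $\delta$ of $\mathcal N(\sum_im_i,2I)$.*

The cost is linear in the norm bound $B$. Only the directional standard deviation $\nu$ enters quadratically.

For the optimization algorithm, let $\iota=C\log\big(d(l/\gamma)(2+\kappa)(2+\mathscr K)/\delta\big)$ and set
$$\eta=\frac1l,\quad T=\Big\lceil\frac{\iota l}{\gamma}\Big\rceil,\quad R=\frac{\gamma}{\rho\iota^4},\quad r=\frac R{\iota^4},\quad S=\frac{r^2}2\Big(\frac\Sigma{\sigma^2}+\frac Id\Big).$$
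The sources $\eta S^{-1/2}g(x)$ satisfy (3.1) with $\nu=\sqrt2\eta\sigma/r$ and $B=\sqrt d\,\nu$. We call `Gauss` with these bounds and accuracy $e^{-\iota}$.

**Algorithm 2** `GSGD`

Start at $x_0=0$ and repeat the following *super-epoch*.

1. For $t=1,\dots,T$:
   - Let $t'$ be $t$ minus the largest power of two dividing $t$.
   - Set $x_t=x_{t'}-S^{1/2}\,\texttt{Gauss}\big(\eta S^{-1/2}g(x_{t'}),\dots,\eta S^{-1/2}g(x_{t-1})\big)$.
   - If $\|x_t-x_0\|>R$, *exit*: begin a new super-epoch at $\frac1{t+1}\sum_{s=0}^tx_s$.
2. If there was no exit, return $\frac1T\sum_{s<T}x_s$.

## 3.2 Convergence Rate of GSGD

**Theorem 3.2** (Main Theorem). *Assume $\gamma\le l$, and let $g$ be a $(\sigma,\Sigma)$-oracle. With probability at least $1-\delta$, Algorithm 2 returns an $\epsilon$-second-order stationary point after*
$$\tilde O\Big((1+\mathscr K)\big(l/\gamma+\kappa^2+\kappa\sqrt d\big)\Big)$$
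*queries.*

**Theorem 3.3** (Lower Bound). *Assume*
$$l\ge C\gamma,\qquad C\log^2d\le\kappa\le\sqrt d,\qquad C\le\mathscr K\le\kappa\sqrt d/\log^3d,$$
*with $d\ge2$. Consider a randomized algorithm that finds an $\epsilon$-second-order stationary point with probability at least $1/2$, for every admissible $f$ and every $(\sigma,\sigma^2I/d)$-oracle. Its worst-case number of queries is at least*
$$\frac{c\,\mathscr K}{\log^3d}\,\min\{\kappa\sqrt d,\ \kappa^{3/2}d^{3/8}\}.$$

The minimum equals $\kappa\sqrt d$ when $d\le\kappa^4$. If in addition $l/\gamma\le\kappa\sqrt d$, the two theorems agree up to logarithms in every parameter. The complexity is then $\tilde\Theta(\sqrt\rho\,\Delta\sigma\sqrt d\,\epsilon^{-5/2})$.

# Chapter 4. Proof of the Main Theorem (Theorem 3.2)

## 4.1 Proof Intuition

If $\beta$ were standard normal, the update of $V$ in Algorithm 1 would preserve $\mathcal N(0,I)$ for every $w$. The small skew of $\beta$ changes the density of $V$ by a term that is *linear* in the sample. Averaging this term leaves only the mean. The rest of the sampled distribution affects how quickly the process mixes, but has a negligible effect on its limit.

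Calling `Gauss` separately for each gradient step would force each call to use a small variance. With dyadic blocks, each iterate contains only $O(\log T)$ Gaussian errors, so each error can be much larger. Such errors may raise the function value, and averaging the iterates removes that increase.

## 4.2 Making the Noise Gaussian

*Proof of Theorem 3.1.* Put $\mu_i=m_i-\hat m_i$ and $\mu=\sum_i\mu_i$. By (F1), $\|\mu_i\|^2\le B$ for all $i$, except with probability $2Le^{-\iota}$. Apply (F2) to the matrices $\mu_i\mu_i^\top\mathbf 1\{\|\mu_i\|^2\le B\}$. Except with further probability $d2^{-\iota}$,
$$\Big\|\sum_i\mu_i\mu_i^\top\Big\|\le6L\nu^2+B\iota.$$
Condition on estimates with these properties. Writing $w_i$ for the vector drawn when clock $i$ rings, we have
$$\|w_i\|\le\frac{2B\sqrt\iota}N\le1,\qquad N\sum_i\mathbb E\,w_iw_i^\top\preceq\frac\iota N(7L\nu^2+B\iota)I\preceq I. \tag{4.1}$$
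The early stop has probability at most $e^{-LN\iota/3}$, so we analyze the process without it.

**Invariance.** Let $\pi$ be the density of $\mathcal N(\mu,I)\otimes\mathcal N(0,I)$, and start $(X,V)$ from $\pi$.

The diffusion is linear and preserves $\mathcal N(0,I)\otimes\mathcal N(0,I)$. Without jumps, the law at time $h$ is therefore Gaussian, with identity covariance and mean $(\mu,-h\mu)+O(h^2)$. Its density is
$$\pi\cdot(1-h\langle\mu,V\rangle)+O(h^2)\quad\text{in }L^1. \tag{4.2}$$

Next consider one jump with a fixed $w$. For standard normal $\beta$, the new velocity $V'$ has law $\mathcal N(0,I)$, and $\mathbb E[\beta\mid V']=\langle w,V'\rangle$. Weighting by $1+\beta/\sqrt\iota$ thus multiplies the density of $V'$ by $1+\langle w,V'\rangle/\sqrt\iota$. Clipping changes the result in $L^1$ by at most
$$\int(|\beta|/\sqrt\iota-1)_+\,\varphi(\beta)\,d\beta\le e^{-\iota/2}.$$
Averaging over $w_i$, a jump from source $i$ sends $\pi$ to $\pi\cdot(1+\langle\mu_i,V\rangle/N)$, up to this error.

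In time $h$, clock $i$ rings once with probability $Nh+O(h^2)$. The diffusion before and after the ring changes the resulting density by $o(1)$ in $L^1$. The jumps therefore contribute $h\langle\mu,V\rangle\pi$, which cancels the first-order term in (4.2). If $P_h$ is the transition operator of the full process, then
$$\|\pi P_h-\pi\|_1\le hLNe^{-\iota/2}+o(h).$$
Markov operators contract $L^1$. Telescoping and letting $h\to0$ gives
$$\|\pi P_\iota-\pi\|_1\le\iota LNe^{-\iota/2}. \tag{4.3}$$

**Contraction.** Couple the process started at zero with the one started from $\pi$, using the same Brownian motion, clocks, samples and scalars. Between jumps, their difference $(p,q)$ satisfies $\dot p=q$ and $\dot q=-p-q$. A jump replaces $q$ by $q-Dq$, where
$$0\preceq D=I-(I-ww^\top)^{1/2}\preceq ww^\top.$$
It decreases $\|q\|^2$ by $\langle w,q\rangle^2\ge q^\top Dq$. By (4.1), the matrix $\bar D=N\sum_i\mathbb ED_i$ satisfies $0\preceq\bar D\preceq I$.

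Let $\mathcal E=\|p\|^2+\|q\|^2+\frac12\langle p,q\rangle$. Its expected rate of change is at most
$$-\tfrac32\|q\|^2-\tfrac12\|p\|^2-\tfrac12\langle p,q\rangle-q^\top\bar Dq-\tfrac12p^\top\bar Dq
\le-\tfrac12\|q\|^2-\tfrac14\|p\|^2\le-\tfrac15\mathcal E.$$
Hence $\mathbb E\|p\|^2\le\frac53e^{-\iota/5}(2d+L^2B)$ at time $\iota$.

After the independent vector $Z$ is added, the two outputs are within total variation distance $\mathbb E\|p\|$. Together with (4.3), this shows that all errors sum to at most $\delta$ when the constant in $\iota$ is large. ∎

By Theorem 3.1, Algorithm 2 can be coupled with an ideal version whose calls return exact Gaussians. The coupling fails with probability at most $e^{-\iota}$ per call. We analyze the ideal version. Within a super-epoch it satisfies
$$x_t=x_0-\eta\sum_{s<t}\nabla f(x_s)+\zeta_t,\qquad \zeta_0=0,\quad\zeta_t=\zeta_{t'}+Z_t, \tag{4.4}$$
where the $Z_t\sim\mathcal N(0,2S)$ are independent. Each $\zeta_t$ is a sum of at most $\log_2(2T)$ of them, so $\mathbb E\|\zeta_t\|^2\le\iota r^2$. By (F3), except with probability $2Te^{-\iota/4}$,
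$$\|\zeta_t\|\le R/\iota^3\quad\text{for all }t\le T. \tag{4.5}$$

Write $H=\nabla^2f(x_0)$, $A=I-\eta H\succeq0$ and $\gamma'=\max\{0,-\lambda_{\min}(H)\}$. Our parameters give $\eta T\rho R\le2/\iota^3$.

## 4.3 Exploiting Negative Curvature

The noise in (4.4) does not depend on the iterates, so the two-point argument of [JGN+17] applies.

**Lemma 4.1.** *If $\gamma'\ge\gamma/2$, then the super-epoch exits by time $T'=\lceil\iota/(2\eta\gamma')\rceil\le T$, except with probability $e^{-\iota/8}$.*

*Proof.* Let $e$ be a unit eigenvector with $He=-\gamma'e$. Since $2S\succeq r^2I/d$, we can write $Z_1=Z'+\alpha e$, where $\alpha\sim\mathcal N(0,r^2/d)$ is independent of $Z'$. Fix all randomness except $\alpha$. The index $t'$ is always even, so $Z_1$ occurs only in $\zeta_1$.

Suppose two values $\alpha,\alpha'$ both avoid an exit through time $T'$. The difference $w_s$ of their iterates satisfies
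$$w_1=(\alpha-\alpha')e,\qquad w_2=-\eta(H+E_1)w_1,\qquad w_{s+1}=(A-\eta E_s)w_s\quad(s\ge2),$$
where $\|E_s\|\le\rho R$. Put $\Lambda=\|A\|=1+\eta\gamma'$ and expand the product defining $w_{T'}$. The term without any $E_s$ has norm $\eta\gamma'\Lambda^{T'-2}|\alpha-\alpha'|$. Relative to it, the other terms have total norm at most
$$(1+\rho R/\gamma')(1+\eta\rho R)^T-1\le\tfrac12 .$$
We also have $\|w_{T'}\|\le2R$ and $\Lambda^{T'-2}\ge e^{\iota/4}/4$. The values of $\alpha$ that avoid an exit therefore lie in an interval of length $16Re^{-\iota/4}/(\eta\gamma')$. This interval has probability at most $C\iota^4\sqrt d\,(l/\gamma)e^{-\iota/4}\le e^{-\iota/8}$. ∎

Call a super-epoch *regular* if (4.5) holds and, when $\gamma'\ge\gamma/2$, it exits by time $T'$. If a regular super-epoch exits at time $t$, then in either case
$$\tau\gamma'\le\iota,\qquad\text{where }\tau=\eta(t+1)\le3\iota/\gamma. \tag{4.6}$$

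## 4.4 Bounding the Increase Caused by the Noise

**Lemma 4.2.** *Suppose a regular super-epoch exits at time $t$, and let $\bar x=\frac1{t+1}\sum_{s\le t}x_s$. Then*
$$f(\bar x)\le f(x_0)-\mathscr F,\qquad\text{where }\mathscr F=\frac{\gamma^3}{96\rho^2\iota^{10}}.$$

*Proof.* Translate so that $x_0=0$.

First suppose $\eta\|\nabla f(0)\|\ge2R$. Then $t=1$ and $\bar x=(-\eta\nabla f(0)+\zeta_1)/2$. Smoothness and (4.5) give
$$f(\bar x)-f(0)\le-\eta\|\nabla f(0)\|^2/4\le-R^2/\eta\le-\mathscr F.$$

Otherwise the last step has length at most $4R$, so $R<\|x_t\|\le5R$. Let $Q(x)=\langle\nabla f(0),x\rangle+\frac12x^\top Hx$. We compare the iterates with an exact gradient descent run on $Q$.

**A nearby exact run.** For $s\le t$, put
$$z_s=\zeta_s-\eta\sum_{j<s}(\nabla f(x_j)-\nabla Q(x_j)),$$
so that $\|z_s\|\le2R/\iota^3$. Let $P_+$ and $P_-$ project onto the nonnegative and negative eigenspaces of $H$. For $0\le s\le t+1$, define
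$$u_s=-\sum_{j<s}\eta HA^{s-1-j}P_+z_j+\sum_{j=s}^t\eta HA^{s-1-j}P_-z_j,$$
where negative powers are taken on the range of $P_-$. Then $u_{s+1}=Au_s-\eta Hz_s$. The bounds
$$\|\eta HA^jP_+\|\le\frac1{j+1}\quad(j\ge0),\qquad \|\eta HA^{-j}P_-\|\le\frac1j\quad(j\ge1)$$
give $\|u_s\|\le R/\iota^2$.

Let $e_s=z_s+u_s$ and $y_s=x_s-e_s$. By (4.4), $y_{s+1}=y_s-\eta\nabla Q(y_s)$. Thus
$$y_s=y_0-M_sb,\qquad\text{where } b=\nabla Q(y_0),\quad M_s=\eta\sum_{j<s}A^j.$$
In particular, $R/2\le\|M_tb\|\le6R$. Below, a bar denotes the average over $s=0,\dots,t$.

**Decrease along the exact run.** Averaging the identity $I-HM_s=A^s$ gives $I-H\bar M=M_{t+1}/\tau$.

On the range of $P_+$, each eigenvalue of $M_s$ is concave in $s$, so $M_t\preceq2\bar M$. On the range of $P_-$ we have $\bar M\succeq(\tau/4)I$, and (4.6) gives
$$M_t\preceq M_{t+1}=\tau(I-H\bar M)\preceq(4+\iota)\bar M.$$
All these matrices commute. Therefore
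$$Q(\bar y)-Q(y_0)=-\tfrac12b^\top\bar M\Big(I+\frac{M_{t+1}}\tau\Big)b\le-\frac{\|M_tb\|^2}{4\iota\tau}\le-\frac{R^2}{16\iota\tau}. \tag{4.7}$$

**The remaining errors.** The point $y_0=-u_0$ lies in the range of $P_-$, and $\|P_-b\|\le6R/(\eta t)$. Hence
$$Q(y_0)=\langle b,y_0\rangle-\tfrac12y_0^\top Hy_0\le CR^2/(\iota^2\tau).$$
Since $M_{t+1}\preceq3M_t$, we have $\|\nabla Q(\bar y)\|=\|M_{t+1}b\|/\tau\le18R/\tau$. The recursion for $u_s$ gives $H\bar e=(u_0-u_{t+1})/\tau$. Consequently
$$Q(\bar x)-Q(\bar y)=\langle\nabla Q(\bar y),\bar e\rangle+\tfrac12\bar e^\top H\bar e\le CR^2/(\iota^2\tau).$$
Finally, $|f(\bar x)-f(0)-Q(\bar x)|\le21\rho R^3\le CR^2/(\iota^3\tau)$.

Adding these three errors to (4.7) leaves a decrease of at least $R^2/(32\iota\tau)\ge\mathscr F$. ∎

## 4.5 Completing the Proof

By a union bound, with probability at least $1-\delta$ the coupling succeeds and the super-epochs are regular throughout the first $2+\Delta/\mathscr F$ of them. By Lemma 4.2, at most $\Delta/\mathscr F=96\iota^{10}\mathscr K$ can exit. The algorithm therefore halts in a regular super-epoch, and in that super-epoch $\gamma'<\gamma/2$.

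The output $x$ is within $R$ of $x_0$, so $\nabla^2f(x)\succeq-(\gamma/2+\rho R)I\succeq-\gamma I$. By (4.4) and Taylor's theorem,
$$\|\nabla f(x)\|\le\Big\|\frac1T\sum_{s<T}\nabla f(x_s)\Big\|+\rho R^2\le\frac{2R}{\eta T}+\rho R^2\le\epsilon.$$

It remains to count queries. We have $\nu=\sqrt2\iota^8\kappa\gamma/l$. The blocks in one super-epoch have length at most $T$ and total length at most $T\log_2(2T)$. By Theorem 3.1, a super-epoch costs
$$\tilde O\big(T(1+\sqrt d\,\nu+T\nu^2)\big)=\tilde O(l/\gamma+\kappa\sqrt d+\kappa^2).$$
This proves Theorem 3.2. ∎

# Chapter 5. The Stable Manifold and the Lower Bound

We first show that curvature of order $1/\sqrt\epsilon$ is the right scale for the set of points that remain stuck near a saddle. We then use curvature at this scale to prove Theorem 3.3. The two proofs are independent.

## 5.1 Curvature without a Spectral Gap

Let $F(x)=x-\eta\nabla f(x)$, with $0<\eta\le1/l$.

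**Theorem 5.1.** *Suppose $e^\top\nabla^2f(\tilde x)e\le-\gamma$ for a unit vector $e$. Let $\mathcal W$ be the set of points $x$ with*
$$\|x-\tilde x\|+\sum_{t\ge0}\|F^{t+1}(x)-F^t(x)\|\le\frac{\gamma}{100\rho}.$$
*For every $y\in\mathcal W$ there is a vector $n$ with $\langle n,e\rangle=1$ such that*
$$|\langle n,x-y\rangle|\le2\sqrt{\rho/\epsilon}\,\|x-y\|^2\quad\text{for all }x\in\mathcal W.$$

In particular, any $C^2$ hypersurface contained in $\mathcal W$ has principal curvatures of size at most $4\sqrt{\rho/\epsilon}$. This is the scale in Conjecture 5.4 of [Wan18].

In higher codimension, the bound cannot hold in every normal direction. Near the origin, take
$$f=-\tfrac\gamma2x_1^2-\tfrac\mu2x_2^2+\tfrac\mu2x_3^2+\tfrac\rho4x_2x_3^2.$$
Its stable manifold satisfies $x_2=\frac{\rho}{4\mu(3-\eta\mu)}x_3^2+o(x_3^2)$, so its curvature is unbounded as $\mu\to0$.

**Lemma 5.2.** *Let $A_t\succeq0$ satisfy $\sum_t\|A_{t+1}-A_t\|\le\lambda-\lambda'$, where $\lambda'>1$. Every bounded sequence with $z_{t+1}=A_tz_t+b_t$ satisfies*
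$$z_0^\top(A_0-\lambda I)z_0\le\sum_{t\ge0}(\lambda')^{-2t}\|b_t\|^2.$$

*Proof.* Put $\lambda_0=\lambda$, $\lambda_{t+1}=\lambda_t-\|A_{t+1}-A_t\|$ and $q_t=z_t^\top(A_t-\lambda_tI)z_t$. Then $A_{t+1}-\lambda_{t+1}I\succeq A_t-\lambda_tI$. For scalars $a\ge0$, $z$ and $b$,
$$(a-\lambda_t)\big[(az+b)^2-\lambda_t^2z^2\big]=\frac{((a^2-\lambda_t^2)z+ab)^2-\lambda_t^2b^2}{a+\lambda_t}\ge-\lambda_tb^2 .$$
Applying this in an eigenbasis of $A_t$ gives $q_t\le\lambda_t^{-2}q_{t+1}+\|b_t\|^2$. Iterate, using $\lambda_t\ge\lambda'$ and the boundedness of $q_t$. ∎

*Proof of Theorem 5.1.* Let $x\in\mathcal W$ and $w_t=F^t(x)-F^t(y)$. Then $w_{t+1}=\bar A_tw_t$, where $\bar A_t\succeq0$ is the average of $I-\eta\nabla^2f$ over the segment joining the two iterates. These matrices have total variation at most $\eta\gamma/100$.

Apply Lemma 5.2 with zero forcing and $\lambda=1+\eta\gamma/50$, starting at times $t$ and $t+1$. It follows that both $w_t$ and $w_{t+1}$ have Rayleigh quotient at most $\Lambda=1+0.03\eta\gamma$ for $\bar A_t$. Cauchy–Schwarz for this matrix gives
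$$\|w_{t+1}\|^2=w_{t+1}^\top\bar A_tw_t\le\Lambda\|w_{t+1}\|\|w_t\|.$$
Hence $\|w_t\|\le\Lambda^t\|x-y\|$.

Now put $A_t=I-\eta\nabla^2f(F^t(y))$ and $\lambda'=1+0.49\eta\gamma$. Define a seminorm by
$$\|z\|_*^2=\inf\sum_t(\lambda')^{-2t}\|z_{t+1}-A_tz_t\|^2,$$
where the infimum is over bounded sequences with $z_0=z$. Lemma 5.2 with $\lambda=1+\eta\gamma/2$ gives $\|e\|_*^2\ge0.49\eta\gamma$.

We have $\|w_{t+1}-A_tw_t\|\le\eta\rho\|w_t\|^2/2$ and $\Lambda^2/\lambda'\le1-\eta\gamma/4$. Therefore
$$\|x-y\|_*^2\le\eta\rho^2\|x-y\|^4/\gamma.$$
By Hahn–Banach, there is an $n$ with $\langle n,e\rangle=1$ and $|\langle n,z\rangle|\le\|z\|_*/\|e\|_*$ for all $z$. This $n$ satisfies the claim. ∎

## 5.2 Proof Intuition for the Lower Bound

Each saddle has a hidden escape direction $v$. The oracle answers with random vectors from a large codebook, and each codeword has a small component along $v$. Adding up the answers produces a vector correlated with $v$.

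The function, however, recognizes the codewords in a query. Its stable manifold bends so as to contain approximately their span, so this correlation does not help the algorithm escape. Recognition fails only for coefficients below a threshold, and many samples are needed before such small coefficients add up.

## 5.3 One Saddle

Let $\iota=C_0\log d$. The constant $C_0$ is chosen last, and constants $C$ in this section do not depend on it. For $\iota^2\le k\le\sqrt d$, set
$$u=\frac\iota{\sqrt d},\quad\theta=\frac{2u}k,\quad\lambda=\max\Big\{u,\sqrt{2\iota u^{3/2}/k}\Big\},\quad N=\Big\lfloor\frac k{2\iota\lambda}\Big\rfloor,\quad M=d^{10}.$$
Then $u\le1/\iota$, $\lambda\le1$ and $1\le N\le d$. Moreover,
$$\theta N\lambda\le u/\iota,\qquad\theta^2N\le2/(k\sqrt d),\qquad N\le k\sqrt d/(2\iota^2). \tag{5.1}$$

Let $E$ be a subspace of dimension at least $d-d/\iota$, with projection $P_E$. A *gate* on $E$ consists of independent vectors $v,z_1,\dots,z_M\sim\mathcal N(0,P_E/d)$. Its codewords are $w_m=z_m+\theta v$. Write $\bar z=\frac1M\sum_mz_m$. The gate is *good* if:

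- **(G1)** $|\|v\|-1|\le0.01$, $\|\bar z\|\le d^{-2}$ and $\frac1M\sum_mz_mz_m^\top\preceq2I/d$.
- **(G2)** Every matrix whose columns are at most $d/\iota$ distinct codewords has norm at most $2$.

A gate is good with probability at least $1-d^{-2}$. Condition (G1) follows from Gaussian norm concentration and Chebyshev's inequality, applied in Frobenius norm for the last claim. For (G2), use (F4) with $t=1/4$ and a union bound over $M^{d/\iota}=e^{10d/C_0}$ sets. The shift $\theta v$ adds at most $\theta\|v\|\sqrt{d/\iota}\le1/4$ to the norm.

### The curved coordinate

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Let $\lambda_a=2^a\lambda$, and let $a_*$ be the least integer with $\lambda_{a_*}\ge4$. For $0\le a<a_*$, put $h_a=\sqrt{2^au}\le2$ and
$$\omega_a(s)=s\big(\chi(s/\lambda_{a+1})-\chi(s/\lambda_a)\big).$$
On $[-4,4]$ these functions sum to $\omega(s)=s(1-\chi(s/\lambda))$. Define
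$$n_a(x)=\sum_m\big(1-\chi(2\langle w_m,x\rangle/\lambda_a)\big)^2,\qquad
\psi_a(x)=\theta\,\chi\Big(\frac{n_a(x)}N\Big)\sum_m\omega_a(\langle w_m,x\rangle).$$
Finally, set
$$q_{a_*}(x)=\langle v,x\rangle,\qquad q_a=q_{a+1}-\psi_a\,\chi(q_{a+1}/h_a),\qquad q=q_0 .$$

**Lemma 5.3.** *For a good gate and $\|x\|\le2$, the following hold.*

1. *$|q-\langle v,x\rangle|+\|\nabla q-v\|+\|\nabla^2q\|+|q|\,\|\nabla^3q\|\le C/C_0$.*
2. *Suppose $|\langle w_m,x\rangle|\le\lambda/2$ for all $m$ outside a set $U$ of size at most $N$. Let $\hat q=\langle v,x\rangle-\theta\sum_{m\in U}\omega(\langle w_m,x\rangle)$. If $|\hat q|\le u$, then $q(x)=\hat q$ and $\|\nabla q(x)-v\|\le C\sqrt u$.*

*Proof.* Fewer than $\lfloor d/\iota\rfloor$ codewords satisfy $|\langle w_m,x\rangle|\ge\lambda/2$. Otherwise (G2) would give $\lfloor d/\iota\rfloor\le64/\lambda^2\le64d/\iota^2$. Only these codewords contribute to the derivatives at $x$, so (G2) applies to all the sums below.

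Where $n_a\le2N$, at most $2N$ terms contribute to $\sum_m\omega_a$. The derivatives of this sum of orders $0,1,2,3$ are therefore bounded by $C$ times
$$N\lambda_a,\quad\sqrt N,\quad\lambda_a^{-1},\quad\lambda_a^{-2}. \tag{5.2}$$
Since $n_a$ is a sum of squares, $\|\nabla n_a\|\le C\sqrt{n_a}/\lambda_a$. Also $\|\nabla^jn_a\|\le C\lambda_a^{-j}$ for $j=2,3$. The first three derivatives of $\chi(n_a/N)$ are thus bounded by $C$ times
$$(\sqrt N\lambda_a)^{-1},\quad(N\lambda_a^2)^{-1},\quad(N\lambda_a^3)^{-1}.$$
By the product rule, $\psi_a/\theta$ also obeys (5.2).

Our parameters satisfy
$$\theta N\lambda_a\le h_a^2/\iota,\qquad\theta/\lambda_a\le1/\iota,\qquad\theta/\lambda_a^2\le1/(\iota h_a).$$
The first two imply $\theta\sqrt N\le h_a/\iota$. Hence $\|\nabla^j\psi_a\|\le Ch_a^{2-j}/\iota$ for $0\le j\le3$.

Let $D_a=q_{a+1}-q_a$. We claim, by downward induction, that
$$\|\nabla^jD_a\|\le Ch_a^{2-j}/\iota\qquad(0\le j\le3). \tag{5.3}$$
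Sum (5.3) over the indices above $a$ and use $a_*\le C\log d$. For large $C_0$ this gives
$$\|\nabla q_{a+1}\|\le2,\qquad\|\nabla^2q_{a+1}\|\le1,\qquad\|\nabla^3q_{a+1}\|\le1/h_a.$$
Thus $\|\nabla^j\chi(q_{a+1}/h_a)\|\le Ch_a^{-j}$, and the product rule proves (5.3) at $a$.

Summing (5.3) bounds the first three terms in part 1. On the support of $D_a$ we have $|q|\le2h_a+\sum_{b\le a}|D_b|\le3h_a$. Hence $|q|\|\nabla^3D_a\|\le C/\iota$, and summing bounds the last term.

In part 2, every $n_a$ is at most $N$. Also $|\hat q+\sum_{b\le a}\psi_b|\le u+Ch_a^2/\iota\le h_a$. Downward induction shows that every cutoff $\chi(q_{a+1}/h_a)$ equals $1$ at $x$, and so has zero gradient there. Thus $q(x)=\hat q$, and (G2) gives $\|\nabla q-v\|\le C\theta\sqrt N\le C\sqrt u$. ∎

Let $\Gamma(x)=\frac12\chi(\|x\|)q(x)^2$. For large $C_0$, Lemma 5.3 gives an absolute constant $G\ge1$ such that
$$\|\nabla\Gamma\|\le G\min\{1,|q|\},\qquad |\Gamma|,\ \|\nabla^2\Gamma\|,\ \|\nabla^3\Gamma\|\le G. \tag{5.4}$$

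### The gradient estimator

Write $[s]$ for the projection of $s$ onto $[-\frac12,\frac12]$. For $\|x\|<2$, put
$$\beta=\Big[\frac{\chi(\|x\|)q(x)}{k\theta}\Big],\quad\mu=\nabla\Gamma(x)-k\beta(\theta v+\bar z),\quad\pi=\min\Big\{1,\frac{\|\mu\|}k+\frac{d\|\mu\|^2}{k^2}\Big\}.$$
Independently draw a uniform index $m$, a sign $\xi$ with mean $\beta$, and a Bernoulli variable $b$ with mean $\pi$. With the convention $0/0=0$, define
$$\widehat{\nabla\Gamma}(x)=k\xi w_m+b\mu/\pi .$$

This estimator is unbiased. The second term is deterministic if $\pi=1$. Otherwise it deviates from its mean by at most $k$ and has covariance at most $k^2I/d$. For a good gate, the total error therefore has norm at most $5k$ and covariance at most $25k^2I/d$.

In the situation of Lemma 5.3(2), the projection defining $\beta$ is inactive, so
$$\mu=\chi(\|x\|)\,q\,(\nabla q-v)+\tfrac12q^2\,\nabla\chi(\|x\|)-k\beta\bar z.$$
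It follows that $\|\mu\|\le Cu^{3/2}$ and
$$\pi\le Cu/k\le C/(\iota N). \tag{5.5}$$

### An ideal interaction

Draw $v\sim\mathcal N(0,P_E/d)$. For $i=1,\dots,N$, a player chooses a point $x_i$ with $\|x_i\|\le2$ and a number $c_i\in[0,1]$, as functions of $y_1,\dots,y_{i-1}$. Set
$$\hat q_i=\langle v,x_i\rangle-\theta\sum_{j<i}\xi_j\,\omega(\langle y_j,x_i\rangle).$$
Draw a sign $\xi_i$ with mean $[c_i\hat q_i/(k\theta)]$, and then draw $y_i\sim\mathcal N(\xi_i\theta v,P_E/d)$.

**Lemma 5.4.** *Let $\tilde x_1,\dots,\tilde x_N$ be functions of $y_1,\dots,y_N$ with norm at most $1$. With probability $1-O(1/\iota)$, for all $i$,*
$$|\hat q_i|\le u,\qquad|\langle v,\tilde x_i\rangle|\le u+2\theta\sqrt N.$$

*Proof.* Let $\mathbb P$ be the law of $(v,\xi,y)$. We compare it with a law $\mathbb Q$ under which the answers carry no information.

Under $\mathbb Q$, the vectors $n,y_1,\dots,y_N$ are independent with law $\mathcal N(0,P_E/d)$. Put $s_{ji}=\langle y_j,x_i\rangle$ and
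$$\tilde q_i=\langle n,x_i\rangle+\theta\sum_{j<i}\xi_j\big(s_{ji}-\omega(s_{ji})\big).$$
The sign $\xi_i$ is drawn before $y_i$, with mean $[c_i\tilde q_i/(k\theta)]$. At the end, set $Y=\sum_j\xi_jy_j$ and $v=n+\theta Y$. Then
$$\hat q_i=\tilde q_i+\theta R_i,\qquad\text{where } R_i=\sum_{j\ge i}\xi_js_{ji}.$$

Each $\xi_jy_j$ is a Gaussian vector independent of $\xi_j$ and the past. Given the history before round $i$, the variable $R_i$ is therefore centered Gaussian with variance at most $4N/d$, and it is independent of $\xi_i$. Similarly, $Y\sim\mathcal N(0,NP_E/d)$ is independent of $n$.

Since $|s-\omega(s)|\le2\lambda$, the second term of $\tilde q_i$ has size at most $2u/\iota$. The vector $n$ is independent of all $x_i$ and $\tilde x_i$. Gaussian tail bounds, including $\|Y\|\le2\sqrt N$, now prove the lemma under $\mathbb Q$ with failure probability $e^{-c\iota^2}$.

It remains to compare the two laws. The change of variable from $n$ to $v$ has Jacobian one, and both log-densities contain the same cross term $d\theta\langle v,Y\rangle$. Let $p_i$ and $p_i'$ be the sign probabilities used under $\mathbb P$ and $\mathbb Q$. Then
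$$\log\frac{d\mathbb Q}{d\mathbb P}=\frac{d\theta^2}2\big(N\|v\|^2-\|Y\|^2\big)+\sum_i\log\frac{p_i'(\xi_i)}{p_i(\xi_i)}.$$
Under $\mathbb Q$, the first term has mean at most $d\theta^4N^2/2\le2/k^2$.

The two means for $\xi_i$ lie in $[-\frac12,\frac12]$ and differ by at most $|R_i|/k$. Condition on the past and on $R_i$. The $i$-th summand then has mean at most $\frac43R_i^2/k^2$. By (5.1),
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\frac2{k^2}+\frac{16N^2}{3dk^2}\le\frac4{\iota^4}.$$
Pinsker's inequality completes the proof. ∎

## 5.4 Proof of the Lower Bound (Theorem 3.3)

**The instance.** Let $1\le J\le k\sqrt d/\iota^3$. Draw $J$ gates in order, with gate $j$ on $E_j=\{v_1,\dots,v_{j-1}\}^\perp$. Put $e_j=v_j/\|v_j\|$ and $s_j(x)=\langle e_j,x\rangle$.

Set $a_0=1/(30G)$ and $b_0=2G+4$. Choose a smooth bounded even function $\Phi$ that vanishes on $[-a_0/2,a_0/2]$. On the positive axis, let $\Phi'$ increase to $b_0$ before $a_0$, remain equal to $b_0$ until $3b_0$, and then decrease to zero. Make the increase steep enough that $\Phi''>G+1$ wherever $a_0/8\le\Phi'\le b_0/2$ on $[0,a_0]$.

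Then the two conditions $|s/2-\Phi'(s)|\le G+1$ and $\Phi''(s)\le G+1$ imply
$$\big(|s|\le a_0\text{ and }|\Phi'(s)|\le|s|/4\big)\quad\text{or}\quad b_0\le|s|\le3b_0. \tag{5.6}$$

Let $\mathcal P$ be the set of points $\sum_{j<J}p_je_j$ with $p_j\in\{0,\pm2b_0\}$. For $p\in\mathcal P$, let $j(p)$ be one more than its last nonzero index, with $j(0)=1$. Put $\varrho=C_1\sqrt J$ for a large absolute constant $C_1$, and define
$$f_0(x)=\frac{\|x\|^2}4-\chi\Big(\frac{\|x\|}\varrho\Big)\sum_{j\le J}\Phi(s_j(x)),\qquad f(x)=f_0(x)-\sum_{p\in\mathcal P}\Gamma_{j(p)}(x-p).$$
The balls of radius $2$ around the points of $\mathcal P$ are disjoint and lie inside the ball of radius $\varrho$. In the ball around $p$, the oracle returns $\nabla f_0(x)-\widehat{\nabla\Gamma}_{j(p)}(x-p)$. Elsewhere it returns $\nabla f(x)$.

With probability at least $1-1/d$, all gates are good. The oracle is then a $(5k,25k^2I/d)$-oracle. The sum $\sum_j\Phi(s_j)$ has size $O(J)$, gradient $O(\sqrt J)$, and bounded second and third derivatives. Hence $f(0)-\inf f\le CJ$, and the second and third derivatives of $f$ are bounded by an absolute constant $\rho_0\ge1$. Put $\epsilon_0=1/(100\rho_0)$.

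**Where the solutions are.** We claim that every $\epsilon_0$-second-order stationary point $x$ satisfies $\|x\|<\varrho$ and $|s_J(x)|\ge b_0$.

For $\|x\|\ge\varrho$ we have $\|\nabla f(x)\|\ge\|x\|/2-C\sqrt J>1$, which proves the first assertion. By (5.4), every coordinate $s_j(x)$ then satisfies the conditions leading to (5.6). Round each coordinate to $0$ or $\pm2b_0$ accordingly, and call the resulting point $p=\sum_jp_je_j$. Summing over the coordinates and their orthogonal complement gives
$$\langle\nabla f_0(x),x-p\rangle\ge\|x-p\|^2/4 .$$

Suppose $p_J=0$. Then $p\in\mathcal P$, and no other ball can contain $x$. For $j=j(p)$ we have $|s_j(x)|\le a_0$. If $x$ is in the ball around $p$, the curved coordinate of this gate therefore satisfies $|q(x-p)|\le3a_0$. In either case, the gate contributes at most $1/10$ to the gradient. Thus $\|x-p\|\le4(0.1+\epsilon_0)<1$.

By Lemma 5.3,
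$$e_j^\top\nabla^2f(x)e_j\le\tfrac12-\langle\nabla q,e_j\rangle^2+|q|\|\nabla^2q\|<-\tfrac13.$$
This contradicts $\sqrt{\rho_0\epsilon_0}=1/10$ and proves the claim.

**An auxiliary run.** Fix the algorithm's random coins, and treat its output as a further query that it repeats forever. Give each gate its own independent supply of oracle randomness.

We define a run with $J$ phases. In phase $j$, queries are answered after deleting the terms $\Phi(s_i)$ with $i\ge j$ and all gates of index greater than $j$. The phase ends after $N$ answers. It also ends just before any query with $\|x\|\le2\varrho$ and $|s_j(x)|>a_0/2$. In the latter case we call the phase *short*, and that query opens the next phase.

The run before phase $j$ does not depend on gate $j$. Condition on that run, on the earlier gates, and on their oracle randomness. We claim that phase $j$ is short with probability $O(1/\iota)$.

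The first $N$ indices $m_i$ drawn by gate $j$ are distinct, except with probability $N^2/M$. Given distinct indices, consider the ideal interaction of Lemma 5.4, with $y_i=\xi_iw_{m_i}$. Here $x_i$ is the $i$-th query to gate $j$ minus the center of its ball, and $c_i=\chi(\|x_i\|)$. The estimator is replaced by $ky_i$, and unused rounds are padded with $x_i=0$. For the vectors $\tilde x_i$, take the first $N$ queries of the phase divided by $2\varrho$, replacing those of norm above $1$ by zero.

Given $v_j$, each codeword not yet used is independent of $x_i$. A Gaussian tail bound and a union bound show that, with probability $1-O(1/\iota)$, all these codewords satisfy $|\langle w_m,x_i\rangle|\le\lambda/2$.

Assume this event, goodness of the gate, and the conclusion of Lemma 5.4. Since $\omega$ is odd, Lemma 5.3(2) gives $q(x_i)=\hat q_i$. The true estimator and the ideal one can therefore be coupled to agree until some variable $b$ equals $1$. By (5.5), that has probability $O(1/\iota)$.

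When they agree, every query of norm at most $2\varrho$ satisfies
$$|s_j(x)|\le C\sqrt J\,(u+2\theta\sqrt N)\le C/\sqrt\iota\le a_0/2 .$$
This proves the claim. By Markov's inequality, the auxiliary run answers at least $JN/2$ queries with probability $1-O(1/\iota)$.

**Comparison with the real run.** Let $i>j$. Given the first $j$ gates and the auxiliary run through phase $j$, the vector $e_i$ is uniform on the unit sphere of $E_{j+1}$. A query of norm at most $2\varrho$ in phase $j$ thus has $|s_i(x)|>a_0/2$ with probability at most $2e^{-cd/J}\le2e^{-c\iota^3}$.

By a union bound, with probability $1-O(1/\iota)$ this never happens. The deleted terms then contribute nothing at any answered query, so the auxiliary run equals the real run. Each answered query has $\|x\|>2\varrho$ or $|s_J(x)|\le a_0/2$, and so is not a solution.

Averaging over the algorithm's coins and the gates, we conclude that an algorithm with at most $JN/2-1$ queries fails with probability above $1/2$ on some good instance.

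**Rescaling.** Replace $f(x)$ by $\alpha f(x/\ell)$, where $\alpha/\ell=\epsilon/\epsilon_0$ and $\alpha/\ell^3=\rho/\rho_0$. This maps $\epsilon_0$-second-order stationary points to $\epsilon$-second-order stationary points.

Take $k=\epsilon_0\kappa/5$, so that the noise bound becomes $\sigma$. The gradient becomes $C\gamma$-Lipschitz, and the initial gap becomes at most $CJ\epsilon^{3/2}/\sqrt\rho$. With $J=\lfloor c\mathscr K\rfloor$, the hypotheses of Theorem 3.3 imply all the conditions used above. Finally,
$$N\ge c\,\iota^{-3}\min\{k\sqrt d,\ k^{3/2}d^{3/8}\},$$
which gives the stated bound. ∎
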